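# Optimal Reparameterization of Stochastic Decoding for RLVR Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for reinforcement learning with verifiable rewards (RLVR) have been derived by feeding the same Gumbel noise to every hypothesis. A hypothesis can overfit this noise, and the resulting *intrinsic error* depends on how decoding is reparameterized. In this work, we ask which reparameterization makes it smallest. We determine the optimal intrinsic error up to a universal constant for every finite class $\mathcal H$, with $m$ prompts and $n$ generations per prompt, provided no response has probability above $1/(8n)$. An optimal decoder runs Gumbel-max on a draft model and verifies each token by speculative sampling. Plain Gumbel-max is optimal up to a constant factor and an additive $O(\log|\mathcal H|/(mn))$, but its ratio to the optimum is unbounded. When next-token distributions are uniform on equal-size sets, we also show that a decoder knowing neither the class nor the token labels gains at most a factor $O(n)$ over Gumbel-max. This factor is tight.

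## 1 Introduction

Zhu, Alur, and Kang [1] recently obtained non-vacuous generalization bounds for language models trained with RLVR. They use the Gumbel-max trick to write each response as a function of the prompt, the hypothesis, and shared noise. The generalization gap then splits into an extrinsic error, caused by sampling prompts, and an intrinsic error, caused by sampling noise. For a hypothesis of $C$ bits, a union bound charges order $\sqrt{C/(mn)}$ for the latter.

The intrinsic error depends on a design choice. Every coupling of the hypotheses gives the same expected rewards, but couplings differ in how likely *some* hypothesis is to look better than it is. Is Gumbel-max the right choice, and could a better decoder remove the charge?

Existing results do not settle this. Work on policy search with fixed random numbers bounds the error of a given simulator [2, 3]. Work on correlated sampling shows that Gumbel-max nearly minimizes the disagreement between *two* policies [4–7]. However, a decoder can nearly minimize every pairwise disagreement and still have a far larger intrinsic error than necessary (Remark 2).

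We therefore study the probability that a whole *group* of hypotheses produces the same response. With binary rewards, the effect of one more generation on the best score depends only on the hypotheses currently tied for the lead. This lets us compare decoders one generation at a time.

Our contributions are:

1. **The optimal intrinsic error.** We give upper and lower bounds that match for each class separately (Theorem 1). For well-separated hypotheses, no reparameterization removes the charge in [1].
2. **Drafted Gumbel-max.** Every decoder is matched, up to a constant, by Gumbel-max on a set of draft models followed by token verification (Section 4).
3. **Optimality of Gumbel-max without knowledge of the class.** We determine its competitive ratio on flat classes (Theorem 2). The main step is a lower bound for correlated sampling that holds for every intersection pattern of any number of equal-size sets (Theorem 3).

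## 2 Preliminaries

We first define decoders and their intrinsic error (Section 2.1), and then the geometry of a hypothesis class (Section 2.2). The symbols $\lesssim$ and $\asymp$ hide only universal constants.

### 2.1 Decoders and the Intrinsic Error

Fix distinct prompts $x_1,\dots,x_m$ and let $N=mn$. Responses lie in $[V]^T$. Each $h$ in a finite class $\mathcal H$ specifies next-token distributions $\pi_h(\cdot\mid x,y_{<t})$ at all prefixes. A *decoder* $g$ generates

$$y_t=g_t(x,y_{<t},\xi_t;h).$$

Here $\xi_1,\dots,\xi_T$ are independent and shared by all hypotheses, and $y_t$ must have law $\pi_h(\cdot\mid x,y_{<t})$ at every prefix. The decoder may be tailored to the class and the prompts, but it does not see the verifier. We write $G$ for the Gumbel-max decoder of [1]. Treating an entire response as one token ($T=1$) makes *every* coupling a decoder, so our results also cover unrestricted reparameterizations.

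Let $\bar r(x;h)$ be the expected reward, and draw independent noise $\xi_{i,j}$ for each generation. The intrinsic error is

$$\mathcal E(g,\mathcal H)=\sup_{r}\ \mathbb E\max_{h\in\mathcal H}\frac1N\sum_{i=1}^m\sum_{j=1}^n\Big(r\big(x_i,g(x_i,\xi_{i,j};h)\big)-\bar r(x_i;h)\Big),$$

where $r$ ranges over deterministic rewards with values in $[0,1]$. By convexity, binary rewards suffice. Let $\mathcal E^*(\mathcal H)=\inf_g\mathcal E(g,\mathcal H)$.

By bounded differences, with probability at least $1-\delta$ the maximum exceeds its mean by at most $\sqrt{\log(1/\delta)/(2N)}$. Thus $\mathcal E$ also controls the intrinsic error with high probability.

### 2.2 Overlap and Chaining Complexity

The *overlap* of a nonempty group $A\subseteq\mathcal H$ on prompt $x$ is

$$O_x(A)=\sum_{y}\prod_{t=1}^T\min_{h\in A}\pi_h(y_t\mid x,y_{<t}).$$

Since the $\xi_t$ are independent, every decoder satisfies

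$$\mathbb P[\text{all }h\in A\text{ give the same response to }x]\le O_x(A).\tag{1}$$

Let $d(h,h')=\frac1m\sum_i\big(1-O_{x_i}(\{h,h'\})\big)$. This is the adapted total variation distance [8], averaged over prompts. For $T=1$ it is ordinary total variation.

We use Talagrand's functional $\gamma_2(A,\sqrt d)=\inf\max_{h\in A}\sum_{k\ge0}2^{k/2}\operatorname{diam}_{\sqrt d}A_k(h)$. The infimum is over nested partitions of $A$ that start from $\{A\}$ and have at most $2^{2^k}$ cells at level $k$, and $A_k(h)$ is the cell containing $h$ [9].

## 3 The Optimal Intrinsic Error

We now state our characterization (Section 3.1) and apply it to Gumbel-max (Section 3.2).

### 3.1 Matching Upper and Lower Bounds

**Assumption 1.** $\pi_h(y\mid x_i)\le 1/(8n)$ for every $h$, every $i$, and every complete response $y$.

Individual tokens may still be deterministic. For the value $n=64$ used in [1], the assumption asks for nine bits of min-entropy in the whole response.

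**Drafts and rejections.** A *draft map* $\psi:\mathcal H\to\mathcal H$ assigns each hypothesis a draft. For a draft $b$ and generation $(i,j)$, draw $Y\sim\pi_b(\cdot\mid x_i)$ and independent uniforms $U_1,\dots,U_T$ on $[0,1]$. All hypotheses with draft $b$ share these variables. Set

$$\operatorname{rej}_{i,j}(h)=\mathbf 1\left[\exists t:\ U_t>\frac{\pi_h(Y_t\mid x_i,Y_{<t})}{\pi_b(Y_t\mid x_i,Y_{<t})}\right],\qquad 
\rho(\psi)=\max_{b\in\psi(\mathcal H)}\mathbb E\max_{h:\psi(h)=b}\frac1N\sum_{i,j}\operatorname{rej}_{i,j}(h).$$

The quantity $\rho(\psi)$ involves neither a decoder nor a reward.

**Theorem 1 (Optimal intrinsic error).** *Under Assumption 1,*

$$\mathcal E^*(\mathcal H)\ \asymp\ \min_{\psi}\left\{\frac{\gamma_2(\psi(\mathcal H),\sqrt d)}{\sqrt{mn}}+\frac{\log|\psi(\mathcal H)|}{mn}+\rho(\psi)\right\}.$$

*The decoder of Section 4 attains the upper bound, even without Assumption 1.*

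The proof is in Appendix A.3.

**Remark 1 (The three terms and the assumption).** The first term measures Gaussian fluctuation among the drafts. The second is their description length, paid at rate $1/(mn)$. The third measures how many drafted responses a hypothesis can reject once the noise is known.

The order $1/n$ in Assumption 1 cannot be relaxed. Take $m=T=1$ and $2^n$ hypotheses that are uniform on disjoint sets of size $K$. The formula has order one. However, a shared uniform index in $[K]$ gives error at most $\sqrt{K/n}$.

### 3.2 Consequences for Gumbel-Max

**Corollary 1.** *Under Assumption 1, with $\ell=\log|\mathcal H|/(mn)$,*

$$\mathcal E^*(\mathcal H)+\ell\ \asymp\ \mathcal E(G,\mathcal H)+\ell\ \asymp\ \frac{\gamma_2(\mathcal H,\sqrt d)}{\sqrt{mn}}+\ell .$$

The proof is in Appendix A.4. For a class of $C$-bit hypotheses, $\ell$ has the order of the *square* of the union-bound charge.

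Suppose $2^C$ hypotheses satisfying Assumption 1 have pairwise distance at least $d_0$, and $C$ is at most a small constant times $d_0mn$. Then $\gamma_2\gtrsim\sqrt{d_0C}$, so every decoder has error $\gtrsim\sqrt{d_0C/(mn)}$. For constant $d_0$, this matches the charge in [1].

## 4 Drafted Gumbel-Max

Our decoder combines Gumbel-max with speculative sampling [10]. At the current prefix, let $p$ and $q$ be the next-token distributions of $h$ and $\psi(h)$.

**Drafting.** Use the shared Gumbel noise to draw a token $z$ from $q$.

**Verification.** Use a shared uniform $U_t$, and output $z$ if $U_t\le p(z)/q(z)$. Otherwise, use further independent noise to sample from the normalization of $(p-q)_+$.

Token $v$ is output with probability $\min(p(v),q(v))+(p(v)-q(v))_+=p(v)$, so the decoder is exact. It evaluates two models per token, and it reduces to $G$ when $\psi$ is the identity.

The two decoders respond differently to added probability mass. Under Gumbel-max, a hypothesis can change the response by adding a little mass to any token with lucky noise. Under verification, it can depart from its draft only by removing mass from a token that was actually drafted.

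## 5 Decoders That Do Not Know the Class

Call a decoder *oblivious* if it is defined for all next-token distributions and depends on $h$ only through the current one. Gumbel-max and inverse-CDF sampling are examples.

An oblivious decoder could still be built around the token labels of one particular class. To exclude this, let $\sigma$ apply an independent uniform permutation of the vocabulary for each prompt and position. Relabeling changes neither $\mathcal E(G,\mathcal H)$ nor $\mathcal E^*(\mathcal H)$. Call a class *$K$-flat* if every next-token distribution is uniform on $K$ tokens.

**Theorem 2 (Competitive ratio of Gumbel-max).** *Let $K\ge8$ and $V\ge7K$. For every $K$-flat class and every oblivious decoder $g$,*

$$\mathcal E(G,\mathcal H)\le 204\,n\ \mathbb E_\sigma\,\mathcal E(g,\sigma\mathcal H).$$

*For every $n$, some such class and decoder have $\mathcal E(G,\mathcal H)\ge\frac12$ and $\mathbb E_\sigma\mathcal E(g,\sigma\mathcal H)\le\frac2n$.*

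With one generation per prompt, Gumbel-max is therefore within a constant of every oblivious decoder on each such class. The proof (Appendix A.6) rests on the following statement, proved in Appendix A.5.

**Theorem 3 (Multiway correlated sampling).** *Let $V\ge7K$, and let $\phi$ select one element from each $K$-subset of $[V]$. For any $K$-subsets $F_1,\dots,F_M$ and a uniform permutation $\sigma$,*

$$\mathbb P\big[\phi(\sigma F_1),\dots,\phi(\sigma F_M)\text{ are not all equal}\big]\ \ge\ \frac1{19}\left(1-\frac{|\bigcap_lF_l|}{|\bigcup_lF_l|}\right).$$

The expression in parentheses is exactly the disagreement probability of Gumbel-max, which on sets is MinHash [11].

**Remark 2 (Knowing the class helps without limit).** Take $n=T=1$, a core of $K-1$ tokens, and $K$ extra tokens. On each prompt, a hypothesis picks any one extra token and is uniform on that token and the core. A shared index in $[K]$, with one value reserved for the extra token, has error at most $1/K$.

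Under Gumbel-max, some extra token beats the core with probability $K/(2K-1)$. Rewarding the extra tokens gives error at least $1/2-1/K$. By Theorem 2, for $K\ge 8$ and $V\ge 7K$, every oblivious decoder loses a factor of order $K$ on some relabeling.

## 6 Discussion

**When the decoder matters.** Uniform control of the intrinsic error is needed when a hypothesis is selected using the noise on which it is evaluated. Examples include checkpoint or quantization sweeps with fixed seeds, and policy search with common random numbers. A hypothesis evaluated on fresh noise needs no such complexity term.

**Limitations and future directions.** First, our constants are not optimized, and we do not improve the numerical certificates of [1]. Second, we show that a good draft map exists but give no efficient way to find it. Third, the optimal error without Assumption 1 remains open. Finally, Theorem 2 covers only flat classes and does not identify the best oblivious decoder for large $n$.

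## 7 Related Work

**Shared noise in policy evaluation.** Ng and Jordan [2] showed that uniform convergence with fixed random numbers depends on the simulator as well as the policy class. Wang et al. [3] and Zhu et al. [1] give upper bounds for a chosen reparameterization. Glasserman and Yao [12] study when common random numbers reduce the variance of a comparison. To our knowledge, the smallest uniform error over all reparameterizations has not been characterized before.

**Correlated sampling.** Agreement guarantees for Gumbel-max appear in [4, 5, 7], and Angel and Spinka [5] also bound disagreement for tuples. Bavarian et al. [6] prove a sharp worst-case lower bound for pairs. Theorem 3 gives up the sharp constant, but applies to every intersection pattern with a constant independent of the number of sets. Daliri et al. [7] use Gumbel-max as an alternative to speculative verification. Theorem 1 shows why one may want to compose them.

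**Suprema of stochastic processes.** Splitting a process into a chaining part and a nonnegative part goes back to Giné and Zinn [13]. Bednorz and Martynek showed that such decompositions are sharp for a given empirical process (see [9, 14]). We follow this pattern, with the added task of optimizing over couplings. Lemma 1 uses a replacement argument in the spirit of McDiarmid [15]. Lemma 2 is a version of known Bernoulli–Gaussian comparisons [9], which we prove by softmax interpolation as in Chatterjee [16].

## 8 Conclusion

We characterize the smallest intrinsic error achievable by a reparameterization when no response is too likely. Drafted Gumbel-max attains it up to a constant. Plain Gumbel-max does so up to an additional $O(\log|\mathcal H|/(mn))$, and no oblivious decoder attains it for every class.

## Appendix A: Proofs

### A.1 Notation and Standard Tools

We index generations by $k=(i,j)$ and omit the prompt from $r$. For independent random vectors $f_1,\dots,f_N\in\mathbb R^{\mathcal H}$ and independent uniform signs $\epsilon_k$, let $\operatorname{Rad}(f)=\mathbb E\max_h\sum_k\epsilon_kf_k(h)$. For binary vectors $f_k$, and for a decoder $g$ with responses $Y_k^h$, define

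$$D_f(h,h')=\sum_k\mathbb P[f_k(h)\ne f_k(h')],\qquad D_g(h,h')=\sum_k\mathbb P[Y_k^h\ne Y_k^{h'}].$$

Both are squared Euclidean distances. Let $W(A,D)=\mathbb E\max_{h\in A}Z_h$, where $Z$ is a centered Gaussian vector with $\mathbb E(Z_h-Z_{h'})^2=D(h,h')$. We use these standard facts [9, 17].

- **Gaussian suprema.** $W(A,D)\asymp\gamma_2(A,\sqrt D)$, and $W$ is monotone in $D$. If $D\ge\Delta$ on distinct pairs, then $W(A,D)\gtrsim\sqrt{\Delta\log|A|}$ (Sudakov).
- **Symmetrization and contraction.** $\mathbb E\max_h\sum_k(f_k(h)-\mathbb Ef_k(h))\le2\operatorname{Rad}(f)$. Conditionally on the $f_k$, applying a 1-Lipschitz function, which may depend on $k$, to the entries of $f_k$ does not increase the Rademacher average.
- **Self-bounding inequality.** If the entries lie in $[0,1]$, then $S=\max_h\sum_kf_k(h)$ satisfies $\log\mathbb Ee^S\le(e-1)\mathbb ES$.

We also need that, for every decoder $g$,

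$$Nd\le D_g\qquad\text{and}\qquad D_G\le2Nd.\tag{2}$$

The first inequality is (1). For the second, Gumbel-max selects $v$ under both $p$ and $q$ with probability at least $\min(p(v),q(v))/(1+\delta)$, where $\delta=\operatorname{TV}(p,q)$ [7, proof of Theorem 3]. Generate a sequence with transitions $\min(p,q)/(1-\delta_t)$, chosen arbitrarily when $\delta_t=1$. The overlap is $O=\mathbb E\prod_t(1-\delta_t)$. The agreement probability is at least

$$\mathbb E\prod_t\frac{1-\delta_t}{1+\delta_t}\ \ge\ \mathbb E\prod_t(1-\delta_t)^2\ \ge\ O^2\ \ge\ 1-2(1-O).$$

### A.2 Two Comparison Lemmas

**Lemma 1 (Comparison by groups).** *Let $(f_k)$ and $(f'_k)$ each be a sequence of independent binary vectors, and let $L\ge1$.*

*(a) If $\mathbb P[f_k\not\equiv0\text{ on }A]\le L\,\mathbb P[f'_k\not\equiv0\text{ on }A]$ for all $k$ and $A$, then $\mathbb E\max_h\sum_kf_k(h)\le L\,\mathbb E\max_h\sum_kf'_k(h)$.*

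*(b) If $\mathbb P[f_k\text{ is nonconstant on }A]\le L\,\mathbb P[f'_k\text{ is nonconstant on }A]$ for all $k$ and $A$, then $\operatorname{Rad}(f)\le L\operatorname{Rad}(f')$.*

*Proof.* Multiply each $f_k$ by an independent Bernoulli$(1/L)$ variable. By Jensen's inequality, this retains at least a $1/L$ fraction of either expectation. We may therefore assume $L=1$.

For an integer vector $a$ with set of maximizers $A$, and a binary vector $f$,

$$\max(a+f)=\max a+\mathbf 1[f\not\equiv0\text{ on }A],\qquad \max(a-f)=\max a-\mathbf 1[f\equiv1\text{ on }A].$$

The average of these is $\max a+\frac12\mathbf 1[f\text{ is nonconstant on }A]$.

Take the two sequences independent, and replace $f_k$ by $f'_k$ one index at a time. Condition on the sum $a$ of the other terms, with their signs in case (b). The identities show that no replacement decreases the expectation. ∎

**Lemma 2 (Comparison by pairs).** *Independent binary vectors indexed by $A$ satisfy*

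$$\tfrac13W(A,D_f)-\log|A|\ \le\ \operatorname{Rad}(f)\ \le\ 3W(A,D_f)+\log|A|.$$

*Proof.* Let $F(a)=\log\sum_he^{a_h}$. Take $Z$ with increments $D_f$ and Bernoulli$(t)$ variables $b_k$, all independent of everything else. Put

$$a=\sum_kb_k\epsilon_kf_k+c\sqrt{1-t}\,Z,\qquad\Phi(t)=\mathbb EF(a).$$

Let $a^{(k)}$ omit the $k$th term, and let $\mu$ and $\mu^{(k)}$ be the softmax weights of $a$ and $a^{(k)}$. Define $Q_k(\mu)=\frac12\sum_{h,h'}\mu_h\mu_{h'}\mathbb P[f_k(h)\ne f_k(h')]$. Differentiating the Bernoulli weights and integrating by parts in $Z$ gives

$$\Phi'(t)=\sum_k\mathbb E\Big[F(a^{(k)}+\epsilon_kf_k)-F(a^{(k)})-\tfrac{c^2}2Q_k(\mu)\Big].$$

With $q=\mu^{(k)}\{h:f_k(h)=1\}$, the increment of $F$ averaged over $\epsilon_k$ equals

$$\tfrac12\log\big(1+(e+e^{-1}-2)\,q(1-q)\big)\in[\,0.42\,q(1-q),\ 0.55\,q(1-q)\,].$$

The mean of $q(1-q)$ over $f_k$ is $Q_k(\mu^{(k)})$. Moreover, $\mu_h/\mu_h^{(k)}\in[e^{-1},e]$, so $Q_k(\mu)$ is within a factor $e^2$ of $Q_k(\mu^{(k)})$.

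Hence $\Phi'\le0$ for $c=3$, since $9/(2e^2)>0.55$. Likewise $\Phi'\ge0$ for $c=1/3$, since $e^2/18<0.42$. Compare $\Phi(0)$ with $\Phi(1)$ and use $\max a\le F(a)\le\max a+\log|A|$. ∎

### A.3 Proof of Theorem 1

**The upper bound.** Fix $\psi$ and a binary reward, and let $\mathcal C=\psi(\mathcal H)$. Let $Y^h_k$ be the response of drafted Gumbel-max, and $G^b_k$ the Gumbel-max response of draft $b$. Unless a rejection occurs, $Y_k^h=G_k^{\psi(h)}$. Thus

$$\sum_k\big(r(Y_k^h)-\mathbb Er(Y_k^h)\big)\le\sum_k\big(r(G_k^{\psi(h)})-\mathbb Er(G_k^{\psi(h)})\big)+\sum_k\operatorname{rej}_k(h)+\sum_k\mathbb E\operatorname{rej}_k(h).$$

We bound the expected maximum of each sum on the right.

- By symmetrization and Lemma 2, the first contributes at most $6W(\mathcal C,D_G)+2\log|\mathcal C|$.
- For the second, let $S_b=\max_{\psi(h)=b}\sum_k\operatorname{rej}_k(h)$. The self-bounding inequality gives $\mathbb E\max_bS_b\le\log\sum_b\mathbb Ee^{S_b}\le\log|\mathcal C|+(e-1)N\rho(\psi)$.
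- The third is at most $N\rho(\psi)$.

By (2), $W(\mathcal C,D_G)\lesssim\sqrt N\gamma_2(\mathcal C,\sqrt d)$. This proves the upper bound.

**From a decoder to binary vectors.** For the lower bound, fix any decoder $g$ and put $\mathsf E=N\mathcal E(g,\mathcal H)$. Let $Y^h_k$ and $\tilde Y^h_k$ be its responses under two independent copies of the noise. For binary $r$, set $f^r_k(h)=|r(Y^h_k)-r(\tilde Y^h_k)|$. Contraction and symmetry give

$$\operatorname{Rad}(f^r)\le\mathbb E\max_h\sum_k\big(r(Y^h_k)-r(\tilde Y^h_k)\big)\le2\mathsf E,\tag{3}$$

where the last step applies the definition of $\mathsf E$ to $r$ and $1-r$.

Let $e(y)$ be the standard basis vectors over $\mathbb F_2$, indexed by responses. Put $z_k=e(Y_k^h)+e(Y_k^{h'})$, define $\tilde z_k$ likewise, and let $v_k(h,h')=z_k+\tilde z_k$. Then $f_k^r(h)\ne f_k^r(h')$ exactly when $\langle r,v_k(h,h')\rangle=1$. For a uniformly random binary reward, this has probability $\frac12\mathbf 1[v_k\ne0]$.

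Suppose $h,h'$ are chosen using only the first copy of the noise, and $Y^h_k\ne Y_k^{h'}$. Then $v_k=0$ requires $\tilde Y_k^h\in\{Y^h_k,Y_k^{h'}\}$. Assumption 1 gives

$$\mathbb P[v_k(h,h')\ne0\mid\text{first copy}]\ge\tfrac34.\tag{4}$$

**Random rewards preserve distances.** We claim that, for a universal $c_0>0$, every pair satisfies

$$\mathbb P_{r,\text{noise}}\big[f^r_k(h)=f^r_k(h')\text{ for all }k\big]\le e^{-c_0D_g(h,h')}.\tag{5}$$

Rewards on distinct prompts are independent, so it suffices to treat one prompt. Let $\alpha=\mathbb P[Y^h\ne Y^{h'}]$ and $\lambda=n\alpha$. The probability in (5) is $\mathbb E2^{-R}$, where $R$ is the rank of $v_1,\dots,v_n$.

Reveal these vectors in order. If their span has dimension $s\le\lambda$, it is supported on at most $4s$ coordinates. A fresh $z$ therefore lies in the span with probability at most

$$1-\alpha+\frac{4s}{8n}\le1-\frac\alpha2.$$

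Any other coset that $z$ can reach is supported on at most $4s+2$ coordinates and does not contain zero. Its probability is at most $(4s+2)/(8n)\le\alpha/2+1/4\le1-\alpha/4$.

The rank increases unless $z$ and $\tilde z$ lie in the same coset, so it increases with probability at least $\alpha/4$. Hence $R$ stochastically dominates $\min\{\operatorname{Bin}(n,\alpha/4),\lfloor\lambda\rfloor+1\}$, and

$$\mathbb E2^{-R}\le\min\left\{\tfrac12(1+e^{-\lambda/4}),\ e^{-\lambda/8}+2^{-\lambda}\right\}\le e^{-c_0\lambda}.$$

The first expression handles bounded $\lambda$ and the second handles large $\lambda$. This proves (5).

For fixed $r$, the probability $\theta_k$ that $f_k^r(h)\ne f_k^r(h')$ has the form $2t(1-t)$, so $\theta_k\le\frac12$ and $e^{-2\theta_k}\le1-\theta_k$. Thus (5) gives $\mathbb E_re^{-2D_{f^r}}\le e^{-c_0D_g}$ for each pair. By Markov's inequality,

$$\mathbb P_r\big[D_{f^r}(h,h')\le\tfrac{c_0}4D_g(h,h')\big]\le e^{-c_0D_g(h,h')/2}.\tag{6}$$

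**Bounding the complexity of the drafts.** Let $\Delta=L\mathsf E$ for a large universal constant $L$. Choose a maximal set $\mathcal C\subseteq\mathcal H$ with pairwise $D_g>\Delta$. Let $\psi$ fix $\mathcal C$ and send every other hypothesis to a member of $\mathcal C$ within distance $\Delta$. We show that

$$\log|\mathcal C|+W(\mathcal C,D_g)\lesssim\mathsf E.\tag{7}$$

First suppose $\mathsf E\le1/8$. For any pair,

$$\operatorname{Rad}(f^r)\ge\tfrac12\mathbb E\Big|\sum_k\epsilon_k\big(f_k^r(h)-f_k^r(h')\big)\Big|\ge\tfrac12\mathbb P[\exists k:f_k^r(h)\ne f_k^r(h')].$$

Averaging over $r$ and using (3) and (5) gives $1-e^{-c_0D_g(h,h')}\le4\mathsf E\le\frac12$. Hence $D_g(h,h')\le8\mathsf E/c_0$. For $L\ge8/c_0$, the set $\mathcal C$ is a singleton and (7) holds.

Now suppose $\mathsf E>1/8$. Take any nonempty $A\subseteq\mathcal C$ with $\log|A|\le c_0\Delta/4$. By (6) and a union bound, some $r$ satisfies $D_{f^r}\ge c_0D_g/4$ on all pairs in $A$. Lemma 2, (3), and Sudakov's bound give

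$$\frac{2\Delta}L+\log|A|\ \ge\ \frac{\sqrt{c_0}}6W(A,D_g)\ \ge\ c_1\sqrt{\Delta\log|A|}\tag{8}$$

for a universal $c_1>0$.

Let $\eta=\min\{c_0/4,c_1^2/4\}$ and take $L\ge16/\eta$, so that $\eta\Delta\ge2$. If $\log|\mathcal C|>\eta\Delta$, we can choose $A$ with $\eta\Delta/2\le\log|A|\le\eta\Delta$. Then (8) yields $2/L\ge\frac{c_1}2\sqrt{\eta/2}$, which is false for large $L$. Therefore $\log|\mathcal C|\le\eta\Delta$, and (8) with $A=\mathcal C$ proves (7).

**Bounding the rejections.** Fix $b\in\mathcal C$ and restrict to hypotheses with $\psi(h)=b$. Define

$$u_k(h)=\mathbf 1[v_k(h,b)\ne0]=2\,\mathbb E_r|f^r_k(h)-f^r_k(b)|.$$

Jensen's inequality, contraction, and (3) give $\operatorname{Rad}(u)\le4\mathsf E$. Also $\sum_k\mathbb Eu_k(h)\le2D_g(h,b)\le2\Delta$. By symmetrization,

$$\mathbb E\max_h\sum_ku_k(h)\le2\Delta+8\mathsf E.$$

Consider a group $A$ of these hypotheses and a generation $k=(i,j)$. By (1), with probability at least $1-O_{x_i}(A\cup\{b\})$, some $h\in A$ has $Y_k^h\ne Y_k^b$. Applying (4) to the first such $h$ gives

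$$\mathbb P[u_k\not\equiv0\text{ on }A]\ge\tfrac34\big(1-O_{x_i}(A\cup\{b\})\big).$$

Because the uniforms are shared, the probability that no member of $A$ rejects the draft is exactly $O_{x_i}(A\cup\{b\})$. Lemma 1(a) now gives $N\rho(\psi)\le\frac43(2\Delta+8\mathsf E)\lesssim\mathsf E$.

**Combining the bounds.** By (2), $\sqrt N\gamma_2(\mathcal C,\sqrt d)\lesssim W(\mathcal C,D_g)$. Hence all three terms for this $\psi$ are $\lesssim\mathsf E/N=\mathcal E(g,\mathcal H)$. Since $g$ was arbitrary, the lower bound follows. ∎

### A.4 Proof of Corollary 1

The upper bound with $\psi$ the identity gives $\mathcal E^*(\mathcal H)\le\mathcal E(G,\mathcal H)\lesssim\gamma_2(\mathcal H,\sqrt d)/\sqrt N+\ell$.

Conversely, take any $g$ with the draft map constructed above, and let $Z$ have increments $D_g$. Each $Z_h-Z_{\psi(h)}$ has variance at most $\Delta$. By (2) and (7),

$$\sqrt N\gamma_2(\mathcal H,\sqrt d)\lesssim W(\mathcal H,D_g)\le W(\mathcal C,D_g)+\sqrt{2\Delta\log|\mathcal H|}\lesssim\mathsf E+\log|\mathcal H|.$$

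Divide by $N$ and take the infimum over $g$. ∎

### A.5 Proof of Theorem 3

Let $P$ be the disagreement probability, and let $I$ and $U$ be the sizes of the intersection and union.

**Bounding the intersection.** By symmetry, $\sigma^{-1}\phi(\sigma F_1)$ is uniform on $F_1$. Therefore $P\ge1-I/K$.

For $l\ge2$, let $s_l$ count the elements of $F_l$ lying in no earlier set. If some $s_l>K/2$, then $P\ge1/2$ and we are done. Assume otherwise.

**Instability under insertion.** Fix $\Omega\subseteq[V]$ with $|\Omega|\ge5K$ and an integer $1\le s\le K/2$. For a $(K-s)$-subset $B\subseteq\Omega$, define

$$\beta(B)=\min_{w\in B}\mathbb P_X[\phi(B\cup X)\ne w],$$

where $X$ is a uniform $s$-subset of $\Omega\setminus B$. Let $w(B)$ be a minimizer and put $b=s/(8K)$. We claim that a uniform $B$ satisfies

$$p:=\mathbb P[\beta(B)\le b]\le\tfrac12.\tag{9}$$

Draw uniformly a $(K-2s)$-set $E$ and $q=\lceil4K/s\rceil$ sets $X_1,\dots,X_q$ of size $s$, all disjoint in $\Omega$. Call $j$ *good* if $\beta(E\cup X_j)\le b$ and $w(E\cup X_j)\in X_j$. Each index is good with probability $\alpha=ps/(K-s)$.

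If $j\ne j'$ are both good, their minimizers are distinct, so $\phi(E\cup X_j\cup X_{j'})$ differs from at least one of them. By the definition of $\beta$, both are good with probability at most $2\alpha b$.

The second moment of the number of good indices gives $(q\alpha)^2\le q\alpha+2q^2\alpha b$. Hence $\alpha\le1/q+2b\le s/(2K)$, proving (9).

**Bounding the union.** Discard all sets after the first index at which the running sum of the $s_l$ reaches $K$. For the remaining sets, $\Lambda=\sum_ls_l/K$ satisfies $\min\{\Lambda,1\}\ge1-K/U$.

Reveal $\sigma$ on $F_1,F_2,\dots$ in order. At a step with $s_l\ge1$, let $B_l$ be the already revealed part of $\sigma F_l$. Let $\Omega_l$ consist of $B_l$ and all unused labels. Fewer than $2K$ labels have been used, so $|\Omega_l|\ge5K$. Given $\Omega_l$, the set $B_l$ is uniform, so (9) applies to $\beta_l=\beta(B_l)$ computed in $\Omega_l$.

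Suppose all earlier sets agree. Their common output has a used label, so it lies in $B_l$ or outside $\sigma F_l$. The conditional probability of a disagreement at step $l$ is therefore at least $\beta_l$. Summing over the first disagreement,

$$P\ge\sum_l\frac{s_l}{8K}\,\mathbb P\Big[\beta_l>\frac{s_l}{8K},\text{ no earlier disagreement}\Big]\ge\frac\Lambda8\Big(\frac12-P\Big).$$

Thus $P\ge\Lambda/(16+2\Lambda)\ge\min\{\Lambda,1\}/18$.

**Combining the bounds.** We obtain $1-I/U\le(1-I/K)+(1-K/U)\le19P$. ∎

### A.6 Proof of Theorem 2

**Reducing to one generation.** Let $\mathsf E_n=mn\,\mathcal E$ be the unnormalized error with $n$ generations per prompt. Jensen's inequality and subadditivity give $\mathsf E_1\le\mathsf E_n\le n\mathsf E_1$ for every decoder. It suffices to prove the inequality for $n=1$.

**Comparing group disagreement.** Fix a prompt and a group $A$. At each prefix, let $I_t$ and $U_t$ be the sizes of the intersection and union of the supports, and put $\delta_t=1-I_t/U_t$. Let $\nu$ generate tokens uniformly from the intersection, or arbitrarily if it is empty. Gumbel-max agrees on $A$ with probability $\mathbb E_\nu\prod_t(1-\delta_t)$.

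Now run $g$ on $\sigma\mathcal H$, and suppose the group has agreed before position $t$. Condition on the earlier noise and permutations, and on $\xi_t$. The decoder is then a selection rule, and the current permutation is fresh. By Theorem 3, agreement continues with probability at most $1-\delta_t/19$. Given agreement, symmetry makes the original label of the common token uniform on the intersection.

The total agreement probability is thus at most $\mathbb E_\nu\prod_t(1-\delta_t/19)$. Since $a\mapsto\prod_t(1-a\delta_t)$ is convex on $[0,1]$,

$$\mathbb P_G[A\text{ disagrees}]\le19\,\mathbb P_{\sigma,g}[A\text{ disagrees}].\tag{10}$$

**Comparing errors.** Form the vectors $f_k^r$ of Appendix A.3 for $g$ on $\sigma\mathcal H$, treating both $\sigma$ and a uniform binary $r$ as random. They are independent because $n=1$. Assumption 1 holds because $K\ge8$.

By (4), $f^r_k$ is nonconstant on $A$ with probability at least $\frac38\mathbb P_{\sigma,g}[A\text{ disagrees}]$. By (10), Lemma 1(b) applies with $L=51\ge19\cdot\frac83$ to the Gumbel-max reward vectors of any binary reward. Symmetrization and (3) give

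$$\mathcal E(G,\mathcal H)\le2\cdot51\cdot2\ \mathbb E_\sigma\mathcal E(g,\sigma\mathcal H).$$

**Tightness in $n$.** Take $m=T=1$, $K=8n^2$, and $V$ a large multiple of $K$. Fix a core of $K-1$ tokens. For every other token, include the hypothesis that is uniform on that token and the core.

Reward the tokens outside the core. As $V\to\infty$, with probability tending to one some such token beats the core in all $n$ Gumbel draws. Hence $\mathcal E(G,\mathcal H)\ge1/2$ for large $V$.

For the competing decoder, divide the vocabulary into $K$ equal buckets. Select a bucket by Gumbel-max on the bucket probabilities, then select a token within it using independent Gumbel noise. This decoder is exact and oblivious.

Let $c_b$ be the number of relabeled core tokens in bucket $b$. Adding a token to that bucket can change the output obtained from the core alone only if $b$ wins with weight $c_b+1$. The number $S_b$ of such generations has law $\operatorname{Bin}(n,(c_b+1)/K)$ and does not depend on which token was added.

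The added token changes the expected reward by at most $1/K$, and the error on the core alone has mean zero. For every reward, the unnormalized error is therefore at most

$$\mathbb E\max_bS_b+\frac nK\ \le\ 1+\sum_b\mathbb E\binom{S_b}2+\frac nK\ \le\ 1+\frac{n^2}{2K^2}\sum_b(c_b+1)^2+\frac nK.$$

Under $\sigma$, each $c_b$ is hypergeometric with mean and variance at most one, so $\mathbb E(c_b+1)^2\le5$. The right side has expectation at most $2$. Thus $\mathbb E_\sigma\mathcal E(g,\sigma\mathcal H)\le2/n$. ∎
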